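\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\proof{\par\smallskip\noindent{Proof.} }
\def\endproof{\hfill $\Box$ \vskip .5cm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{exam}{Example}
\def\F{\mathcal F}
\def\T{\mathcal T}
\def\vP{v({\rm P})}

\begin{document}

\begin{center}
{\LARGE Lift-and-Convexification Beyond Degree Two:\\[4pt]
Sharp Bounds for Polynomial Reformulations of Semi-Continuous Quadratic Programs}\\[12pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Lift-and-convexification replaces the objective of a semi-continuous quadratic program by a convex quadratic with the same values at mixed-integer points. It adds no variables or constraints, and its best bound is the perspective bound. We determine what it achieves with polynomials of degree $k$. If convexity is required on the whole space, the continuous variables can enter only as they do in degree two, and the bounds converge to a Lagrangian dual bound that need not be exact. If convexity is required only on the relaxed feasible region, the bounds converge to the optimal value. For cardinality constrained problems whose intervals contain zero, the worst-case relative gap is $\Theta(k^{-2})$, with constants independent of the number of variables. A fixed degree therefore gives a guarantee that no polynomial-time bound can have unless P${}={}$NP. For generic strictly convex problems with side constraints on the indicators only, the gap either vanishes at a finite degree or has order exactly $k^{-2}$. We also prove a dimension-free rate for globally convex reformulations of binary quadratic programs.
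\end{abstract}

\section{Introduction}

Our subject is the mixed-integer quadratic program
\begin{align*}
({\rm P})~~\min&~~f(x,y)=x^TQx+c^Tx+h^Ty\\
{\rm s.t.}&~~Ax+By\le d,\\
&~~(x,y)\in X=\{(x,y)\mid a_iy_i\le x_i\le b_iy_i,~y_i\in\{0,1\},~i=1,\ldots,n\},
\end{align*}
with $Q\succeq0$ and $a_i<b_i$. Its feasible set $\F$ is assumed nonempty. Relaxing $y$ to $[0,1]^n$ turns $\F$ into a polytope $\Omega$. Portfolio selection with buy-in thresholds has this form. So does subset selection in regression, where $a_i<0<b_i$ and the only side constraint is $\sum_iy_i\le K$.

Call a polynomial $p(x,y)$ a \emph{reformulation} if $p=f$ on $X$. Wu, Sun, Li and Zheng \cite{wu} proved that the quadratic reformulations are the functions
\begin{align}
f(x,y)+\sum_{i=1}^nu_ix_i(y_i-1)+\sum_{i=1}^nv_iy_i(y_i-1).\label{lcr}
\end{align}
They also proved that the best convex one gives the same lower bound as the best perspective reformulation. We ask whether this ceiling comes from the method or only from the degree. For $k\ge2$, define
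\begin{align*}
\alpha_k&=\sup\{\textstyle\min_\Omega p\mid p\text{ is a reformulation},~\deg p\le k,~p\text{ is convex on }\Re^{2n}\},\\
\beta_k&=\sup\{\textstyle\min_\Omega p\mid p\text{ is a reformulation},~\deg p\le k,~p\text{ is convex on }\Omega\}.
\end{align*}
Either requirement makes every node relaxation of a branch-and-bound tree a convex program. We have $\alpha_k\le\beta_k\le\vP$. If $\Omega$ has interior points, then $\alpha_2=\beta_2$ is the best perspective bound. In higher degree the two sequences behave differently.

\begin{itemize}
\item In a globally convex reformulation, only the last sum in (\ref{lcr}) can be generalized (Theorem \ref{form}). Degree four can already improve on the perspective bound. The limit of $\alpha_k$ is an explicit Lagrangian dual bound (Theorem \ref{limit}), which can be as weak as the plain continuous relaxation.
\item Every instance satisfies $\vP-\beta_k=O(k^{-2})$ (Theorem \ref{upper}). When $A=0$ and $Q\succ0$, the sign of one number decides between finite convergence and a gap of order exactly $k^{-2}$ (Theorem \ref{dich}).
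\item Our main result is Theorem \ref{worst}. On a class that includes subset selection, the worst-case relative gap of $\beta_k$ lies between $1/(48k^2)$ and $C/k^2$ for every $n\ge2$, where $C$ is an absolute constant.
\end{itemize}

The reformulation behind the upper bounds is a bivariate polynomial, independent of the instance, evaluated at $f$ and at a weighted sum of the terms $y_i(1-y_i)$. Like the construction in \cite{wu}, it starts from a bound obtained by other means and builds that bound into the objective. Here the bound may come from any source.

We discuss earlier work in \S2. Convexity on the whole space is treated in \S3, and convexity on $\Omega$ in \S4. In \S5 we turn to binary quadratic programs and use them to identify the limit of $\alpha_k$. Some open points are listed in \S6.

{\it Notation:} We write $v(\cdot)$ for an optimal value, $e$ for the all-one vector, $e_i$ for the $i$th unit vector, and
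\[
W=\max_{\F}f-\vP .
\]
The relative gap of a bound is its distance from $\vP$ divided by $W$. The letter $C$ denotes an absolute constant that may change from line to line, and $T_k$ is the Chebyshev polynomial of degree $k$. We use three classical facts \cite{timan}.
\begin{itemize}
\item (Markov) If a polynomial of degree at most $k$ maps an interval of length $l$ into one of length $w$, its derivative there is at most $k^2w/l$ in absolute value.
\item (Chebyshev) If such a polynomial is bounded by $1$ on $[-1,1]$, it is bounded by $T_k(t)$ at $t\ge1$.
\item (Bernstein) If a bounded function has Fourier transform supported in the ball of radius $\sigma$, differentiation along a unit vector multiplies its supremum norm by at most $\sigma$.
\end{itemize}

\section{Literature review and related work}

Hammer and Rubin \cite{hr} convexified binary quadratic programs by adding terms that vanish at binary points. Choosing these terms by semidefinite programming gives the quadratic convex reformulation (QCR) method \cite{be,bep}. Recent variants use facial reduction \cite{hx} or nonconvex quadratic reformulations \cite{lu}. Elloumi et al.\ \cite{ell} treat polynomial objectives by first making them quadratic with extra variables. In all of these methods the new objective has degree two.

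For (P), the standard strengthening is the perspective reformulation of Frangioni and Gentile \cite{fg}. It adds $\sum_i\rho_ix_i^2(1/y_i-1)$ to $f$, where $\rho\ge0$ and $Q\succeq{\rm diag}(\rho)$. The best $\rho$ solves a semidefinite program \cite{zsl,dcl}. Both \cite{wu} and \cite{ffg} carry perspective bounds over to linearly constrained quadratic models. Stronger bounds come from rank-one convexification \cite{ag}, from extended descriptions of the convex hull \cite{wagk}, and from decision diagrams \cite{choi}. These use additional variables and conic constraints.

On the polynomial side, the closest result is that of Kurdyka and Spodzieja \cite{ks}. A polynomial that is positive on a compact convex set becomes convex there after multiplication by $(1+\|z\|^2)^N$ for large $N$. This multiplier is constant on sign vectors, so their device gives convergence for binary programs. It does not preserve the values of $f$ when continuous variables are present. Sum-of-squares hierarchies also trade degree for accuracy, but their error bounds on the binary cube depend on the ratio of the degree to $n$ \cite{sl}. We know of no earlier study of $\alpha_k$ or $\beta_k$ for $k>2$.

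We borrow several standard tools. They are concave exact penalties \cite{rag}, pipage rounding \cite{as}, Grothendieck's inequality \cite{an}, symmetrization \cite{ns}, and the improved accuracy of polynomial approximation near an endpoint \cite{timan}.

\section{Convexification on the whole space}

We begin by extending the classification (\ref{lcr}) to all degrees.

\begin{thm}\label{form}
Every reformulation that is convex on $\Re^{2n}$ has the form
\begin{align}
p(x,y)=f(x,y)+\sum_{i=1}^nu_ix_i(y_i-1)+r(y),\label{glob}
\end{align}
where $u\in\Re^n$ and the polynomial $r$ vanishes on $\{0,1\}^n$.
\end{thm}

\proof
Since $a_i<b_i$, the identity $p(x,e)=f(x,e)$ holds for all $x$. Convexity gives
\[
p(x,y)\le\tfrac12f(2x,e)+\tfrac12p(0,2y-e).
\]
For fixed $y$, the polynomial $p(\cdot,y)$ thus lies between an affine function and a quadratic one. Hence
\[
p(x,y)=x^TQ(y)x+w(y)^Tx+w_0(y),\qquad 0\preceq Q(y)\preceq2Q .
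\]
The entries of $Q(y)$ are bounded polynomials, so $Q(y)=Q(e)=Q$.

The matrix $\nabla_y^2p=\sum_ix_i\nabla^2w_i(y)+\nabla^2w_0(y)$ is positive semidefinite for every $x$. This forces $w_1,\ldots,w_n$ to be affine. For binary $y$, the equality $p=f$ on $X$ gives $w_0(y)=h^Ty$, and it gives $w_i(y)=c_i$ whenever $y_i=1$. The affine function $w_i-c_i$ is therefore a multiple of $y_i-1$.
\endproof

\begin{cor}\label{sing}
If the range of $Q$ contains none of $e_1,\ldots,e_n$, then $\alpha_k=\min_\Omega f$ for every $k$.
\end{cor}

\proof
The Hessian of (\ref{glob}) is positive semidefinite, so the range of its block ${\rm diag}(u)$ lies in the range of $Q$. Thus $u=0$. Then $r$ is convex, and so $r\le0$ on $[0,1]^n$.
\endproof

The corollary covers subset selection with generic data and fewer observations than predictors. For other matrices, a small increase in degree can remove most of the gap.

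\begin{exam}\label{ex1}{\rm
Let $n=2$, $[a_i,b_i]=[0,1]$ and $0<\delta<1$, with no side constraints, and let
\[
f=x_1^2+x_2^2+2\delta x_1x_2-2e^Tx+e^Ty .
\]
On $X$ we have $f=\|x-y\|^2+2\delta x_1x_2$, so $\vP=0$. Put $z^i=(e_i,e_i)$. Every quadratic $p$ satisfies
\begin{align*}
p\big(\tfrac14(z^1+z^2)\big)={}&\tfrac38\big(p(0)+p(z^1)+p(z^2)\big)-\tfrac18p(z^1+z^2)\\
&-\tfrac3{32}(z^1-z^2)^T\nabla^2p\,(z^1-z^2).
\end{align*}
It follows that $\beta_2\le-\delta/4$. Now put $t=y_1+y_2$ and
\[
p=(x-Q^{-1}y)^TQ(x-Q^{-1}y)+\frac{2\delta\,\psi(t)-\delta^2t}{1-\delta^2}.
\]
This is a reformulation whenever $\psi(0)=\psi(1)=0$ and $\psi(2)=1$. The choice $\psi=(t^3-t)/6$ is convex and at least $-1/15$ on $[0,2]$. The choice $\psi=((2t-1)^4-1)/80$ is convex and at least $-1/80$ on $\Re$. Hence
\[
\beta_3\ge-\tfrac{2}{15}\delta-O(\delta^2),\qquad \alpha_4\ge-\tfrac1{40}\delta-O(\delta^2).
\]
No cubic is convex on the whole space, so $\alpha_3=\alpha_2$ always. Three and four are thus the first degrees at which $\beta_k$ and $\alpha_k$ can exceed the perspective bound.}
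\end{exam}

Collect the inequalities $Ax+By\le d$ and $a_iy_i\le x_i\le b_iy_i$ as $\mathcal A(x,y)\le0$. Dualizing them together with the equations $x_i(y_i-1)=0$ gives
\begin{align*}
\mathcal L_{u,\omega}(x,y)&=f(x,y)+\sum_{i=1}^nu_ix_i(y_i-1)+\omega^T\mathcal A(x,y),\\
v({\rm LD})&=\sup_{u,\ \omega\ge0}~\inf\{\mathcal L_{u,\omega}(x,y)\mid x\in\Re^n,~y\in\{0,1\}^n\}.
\end{align*}

\begin{thm}\label{ld}
$\alpha_k\le v({\rm LD})$ for every $k$.
\end{thm}

\proof
Let $p$ be convex and of the form (\ref{glob}). The constraints are linear, so there is a multiplier $\omega\ge0$ for which $\min_\Omega p$ equals the minimum of $p+\omega^T\mathcal A$ over $\Re^n\times[0,1]^n$. For binary $y$, this function equals $\mathcal L_{u,\omega}$.
\endproof

We show in \S5 that $\alpha_k$ tends to $v({\rm LD})$.

\section{Convexification on the relaxed feasible region}

For $\lambda\in\Re^n_+$, let $s_\lambda(y)=\sum_i\lambda_iy_i(1-y_i)$. This function is concave and vanishes on $X$. Call a pair $(\gamma,\lambda)$ \emph{valid} if
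\[
f+s_\lambda\ge\gamma\quad\text{on }\Omega .
\]
We seek a reformulation that depends only on $g=f-\gamma$ and $s=s_\lambda$. It will be convex if it is a convex function of $(g,s)$ that is nondecreasing in $g$ and nonincreasing in $s$. This reduces the problem to two dimensions.

\subsection{A universal polynomial}

The function $\max\{g,0\}$ has the required shape, but polynomials in $g$ approximate it only to order $1/k$. They also fail to reproduce $g$ exactly. The next theorem removes both defects. It uses the fact that the kink meets the line $s=0$ at a corner of the region $\{s\ge0,~g+s\ge0\}$. Let
\[
\T=\{(g,s)\mid s\ge-1,~g+s\ge-1\},\qquad \T_L=\{(g,s)\in\T\mid g+2s\le L^2\}.
\]

\begin{thm}\label{univ}
For every real $L\ge1$ there is a polynomial $\Phi_L(g,s)$ of degree at most $CL$ with $\Phi_L(g,0)=g$ for all $g$, such that on $\T_L$:
\begin{description}
\item[(a)] $\Phi_L\ge-7$;
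\item[(b)] $\partial_g\Phi_L\ge0$, $\partial_s\Phi_L\le0$ and $\nabla^2\Phi_L\succeq0$;
\item[(c)] all first and second derivatives of $\Phi_L$ are bounded by $C$.
\end{description}
\end{thm}

\proof
Parametrize $\T$ by $\zeta\in\Re^2$ through $g=\zeta_1^2-\zeta_2^2$ and $s=\zeta_2^2-1$. Put
\[
t=1+|\zeta|^2=g+2s+3 .
\]
Then $t\ge1$, $|g|\le t$ and $|s|\le t$.

\smallskip
{\it Step 1: a smooth model.} Let $\Gamma(w,s)=w\exp(-s/w)$ for $w>0$, and let $\Gamma(w,s)=0$ for $w\le0<s$. On the open cone $\{w>0\}\cup\{s>0\}$, this function is smooth, nonnegative and homogeneous of degree one. For $w>0$, $\theta=s/w$ and $\xi\in\Re^2$,
\begin{align}
\Gamma_w=(1+\theta)\exp(-\theta),\quad \Gamma_s=-\exp(-\theta),\quad
\xi^T\nabla^2\Gamma\,\xi=\frac{\exp(-\theta)}{w}(\xi_2-\theta\xi_1)^2.\label{gam}
\end{align}
Write $\Gamma=w-s+s^2H$. Since $(\exp(-\theta)-1+\theta)/\theta^2$ is entire, $H$ is smooth on the same cone. It is homogeneous of degree $-1$.

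Let $\mu$ be the probability measure with density $18\tau^{-3}$ on $[3,\infty)$. Its mean is $6$. On $\T$, define
\begin{align*}
G(g,s)&=\int H(g+\tau,s)\,d\mu(\tau),\\
\Psi(g,s)&=\int\big(\Gamma(g+\tau,s)-\tau\big)\,d\mu(\tau)=g-s+s^2G(g,s).
\end{align*}
Clearly $\Psi\ge-6$. The point $(w,s)=(g+\tau,s)$ satisfies $w+s\ge0$ and $w+2s\ge t$, so its norm is at least $t/3$. The unit vectors with $w+s\ge0$ form a compact subset of the open cone. By homogeneity, for every multi-index $\nu$,
\begin{align}
|\partial^\nu G|\le C_\nu\,t^{-1-|\nu|}\quad\text{on }\T.\label{symb}
\end{align}

By (\ref{gam}), the integrand of $\Psi$ has the three properties in (b) for every $\tau$. To get a margin, keep only those $\tau$ for which $w\in[4t,8t]$. There $\tau\in[3t,9t]$ and $|\theta|\le1/4$. Substitute $w=jt$. The functions $1$ and $1/j$ are linearly independent on $[4,8]$, so
\[
\int_4^8\Big(\xi_2-\frac{s\xi_1}{jt}\Big)^2dj
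\]
is at least a constant multiple of $\xi_2^2+s^2\xi_1^2/t^2$. Hence, for an absolute constant $c_0>0$,
\begin{align}
\partial_g\Psi\ge c_0t^{-2},\qquad \partial_s\Psi\le-c_0t^{-2},\qquad
\xi^T\nabla^2\Psi\,\xi\ge c_0t^{-5}(s^2\xi_1^2+\xi_2^2).\label{margin}
\end{align}

\smallskip
{\it Step 2: approximation of $G$.} We claim that for each $\eta>0$ and $L\ge1$ there is a polynomial $P$ of degree at most $C_\eta L$ with
\begin{align}
|\partial^\nu(P-G)|\le\eta\,t^{-7}\quad\text{on }\T_L,\qquad|\nu|\le2.\label{appr}
\end{align}

Let $\tilde G(\zeta)=G(\zeta_1^2-\zeta_2^2,\zeta_2^2-1)$. By (\ref{symb}) and the chain rule, $|\partial^\nu\tilde G|\le C_\nu t^{-1-|\nu|/2}$ on $\Re^2$. Fix a real radial Schwartz function $\kappa$ whose Fourier transform is supported in the unit disc and equals $1$ near the origin. Its integral is $1$ and its moments of positive order vanish. For $\sigma\ge1$, put
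\[
G_\sigma(\zeta)=\int\tilde G(\zeta-\xi/\sigma)\,\kappa(\xi)\,d\xi .
\]
For $|\nu|\le4$, expand $\partial^\nu\tilde G(\zeta-\xi/\sigma)$ about $\zeta$ up to order $13$. Since $1+|\zeta|^2\le2(1+|\zeta-\xi'|^2)(1+|\xi'|^2)$ for all $\xi'$, the remainder is at most $C\sigma^{-14}(1+|\xi|^2)^{14}t^{-7}$. Integrating against $\kappa$ gives
\[
|\partial^\nu(G_\sigma-\tilde G)|\le C\sigma^{-14}t^{-7},\qquad|\nu|\le4 .
\]
Given $\eta'>0$, fix $\sigma$ so that $C\sigma^{-14}\le\eta'$.

The function $G_\sigma$ is bounded by $C$, and its Fourier transform is supported in the disc of radius $\sigma$. Let $\tilde P$ be its Taylor polynomial of degree $D$ at the origin. The disc $|\zeta|\le2L$ covers $\T_L$. On this disc, Bernstein's inequality gives
\[
|\partial^\nu(\tilde P-G_\sigma)|\le C\sigma^4\,\frac{(2\sigma L)^j}{j!},\qquad j=D+1-|\nu|,\quad|\nu|\le4 .
\]
Take $D=\lceil C'L\rceil$, with $C'$ large in terms of $\sigma$ and $\eta'$. The right-hand side is then at most $C\sigma^42^{3-D}\le\eta'(1+4L^2)^{-7}$ for all $L\ge1$. Thus all derivatives of $\tilde E=\tilde P-\tilde G$ of order at most four are bounded by $2\eta't^{-7}$ on the disc.

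The functions $\tilde G$, $G_\sigma$ and $\tilde P$ are even in each variable. So $\tilde P$ is a polynomial in $(\zeta_1^2,\zeta_2^2)$, and hence a polynomial $P$ in $(g,s)$. The derivatives $\partial_g$ and $\partial_s$ are constant linear combinations of the operators $\zeta_i^{-1}\partial_i$. These operators preserve evenness, and their coefficients are bounded with all derivatives where $|\zeta_i|\ge1$. Where $|\zeta_1|\le1$, we use
\[
\zeta_1^{-1}\partial_1\tilde E(\zeta)=\int_0^1(\partial_1^2\tilde E)(\theta\zeta_1,\zeta_2)\,d\theta ,
\]
noting that $t$ varies by a factor of at most two along the segment. The same holds for $\zeta_2$. Each application of an operator therefore costs at most two derivatives and a constant factor. Choosing $\eta'$ small proves (\ref{appr}).

\smallskip
{\it Step 3: conclusion.} Put $E=P-G$ and
\[
\Phi_L=g-s+s^2P=\Psi+s^2E .
\]
Then $\Phi_L(g,0)=g$. On $\T_L$ we have $|s^2E|\le\eta$, and the first derivatives of $s^2E$ are bounded by $3\eta t^{-5}$. The Hessian form of $s^2E$ is
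\[
E_{gg}\,s^2\xi_1^2+2(2E_g+sE_{gs})\,s\xi_1\xi_2+(2E+4sE_s+s^2E_{ss})\,\xi_2^2 ,
\]
which is at most $10\eta t^{-5}(s^2\xi_1^2+\xi_2^2)$ in absolute value. Take $\eta=\min\{1,c_0/10\}$. Then (a) follows from $\Psi\ge-6$, and (b) follows from (\ref{margin}). Finally, (\ref{symb}) and (\ref{appr}) give $|\partial^\nu P|\le Ct^{-1-|\nu|}$ for $|\nu|\le2$, which implies (c).
\endproof

\subsection{The rate for a fixed instance}

\begin{thm}\label{upper}
\begin{description}
\item[(a)] Let $(\gamma,\lambda)$ be valid, and let $R>0$ satisfy $f-\gamma+2s_\lambda\le R$ on $\Omega$. Then $\beta_k\ge\gamma-CR/k^2$ for all $k\ge2$.
\item[(b)] The pair $(\vP,\lambda)$ is valid for some $\lambda$. Hence $\vP-\beta_k=O(k^{-2})$ for every instance of $({\rm P})$.
\end{description}
\end{thm}

\proof
(a) For $L\ge1$, put $\epsilon=R/L^2$ and
\begin{align}
p=\gamma+\epsilon\,\Phi_L\Big(\frac{f-\gamma}{\epsilon},\frac{s_\lambda}{\epsilon}\Big).\label{ref}
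\end{align}
On $X$ we have $s_\lambda=0$, so $p=f$. On $\Omega$ the argument of $\Phi_L$ lies in $\T_L$. Therefore $p\ge\gamma-7\epsilon$ there, and
\begin{align}
\nabla^2p=(\partial_g\Phi_L)\nabla^2f+(\partial_s\Phi_L)\nabla^2s_\lambda+\epsilon^{-1}J^T(\nabla^2\Phi_L)J\succeq0,\label{chain}
\end{align}
where $J$ is the Jacobian of $(f,s_\lambda)$. The degree of $p$ is at most $2CL$, so for $k\ge2C$ we take $L=k/(2C)$. For smaller $k$ we take $p=f$, since $f\ge\gamma-s_\lambda\ge\gamma-R$ on $\Omega$.

(b) Cover $\Omega$ by the polytopes $\Omega\cap\{\|y-\bar y\|_\infty\le1/2\}$ with $\bar y\in\{0,1\}^n$. On each of them $\ell=\|y-\bar y\|_1$ is affine, and $\sum_iy_i(1-y_i)\ge\ell/2$. Choose $\delta>0$ no larger than any nonzero value of $\ell$ at a vertex of any of these polytopes.

Write a point $z$ of one polytope as a convex combination of its vertices. The vertices with $\ell>0$ have total weight $\theta\le\ell(z)/\delta$. Every convex combination of the other vertices lies in $\F$. So $z$ is within distance $\theta\,{\rm diam}(\Omega)$ of $\F$, and this is also true when $\theta=1$. Since $f$ is Lipschitz on $\Omega$, a large multiple of $e$ serves as $\lambda$.
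\endproof

We next decide when this rate is attained. Suppose that $A=0$, so that the side constraints involve only $y$. Let $\bar z=(\bar x,\bar y)$ be optimal for (P), and let $S=\{i\mid\bar y_i=1\}$. Define
\begin{align*}
m(x,y)&=\sum_{i\in S}\frac{\partial f}{\partial x_i}(\bar z)\,(x_i-\bar x_iy_i),\\
\Delta&=\sup\{\vP+m(x,y)-f(x,y)\mid(x,y)\in\F,~y\ne\bar y\}.
\end{align*}
The optimality of each $\bar x_i$ in $[a_i,b_i]$ shows that $m\ge0$ on $\Omega$.

\begin{thm}\label{dich}
Let $A=0$.
\begin{description}
\item[(a)] If $\Delta>0$, then $\displaystyle\vP-\beta_k\ge\frac{\Delta^2}{4(W+\Delta)k^2}$ for all $k\ge2$.
\item[(b)] If $\Delta<0$ and $Q\succ0$, then some reformulation $p$ is convex on $\Omega$ and has $\min_\Omega p=\vP$.
\end{description}
\end{thm}

\proof
(a) Let $z'=(x',y')$ attain $\Delta$. Obtain $z''\in\F$ from $z'$ by replacing $x_i'$ with $\bar x_iy_i'$ for every $i\in S$. Let $p$ be a reformulation of degree at most $k$ that is convex on $\Omega$. For $i\in S$, the derivatives of $p$ and $f$ in $x_i$ agree at $\bar z$. Thus $\nabla p(\bar z)^T(z'-z'')=m(z')$, and convexity gives
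\[
\nabla p(\bar z)^T(z''-\bar z)\le f(z')-\vP-m(z')=-\Delta .
\]

The polynomial $\chi(t)=\big(p(\bar z+t(z''-\bar z))-\vP\big)/t$ is nondecreasing on $[0,1]$. It has $\chi(1)\le W$, and $\chi(0)=-\theta$ for some $\theta\ge\Delta$. By Markov's inequality, $\chi(t)\le-\theta+k^2(W+\theta)t$. At $t=\theta/(2k^2(W+\theta))$ we obtain
\[
\min_\Omega p-\vP\le t\chi(t)\le-\frac{\theta^2}{4(W+\theta)k^2}\le-\frac{\Delta^2}{4(W+\Delta)k^2}.
\]

(b) Put $F=f-m-\vP$. For binary $y'$, let $V_{y'}$ be the affine space defined by $y=y'$ and by $x_i=0$ whenever $y_i'=0$. On $V_{\bar y}$ we have $F=(x-\bar x)^TQ(x-\bar x)$. On $\F\setminus V_{\bar y}$ we have $F\ge-\Delta>0$. Let $\ell(y)$ be the affine function equal to $\|y-\bar y\|_1$ on $[0,1]^n$, and let $I(y)$ be the multilinear indicator of $\bar y$ on $\{0,1\}^n$. Define
\[
F_1=\frac{(x-\bar x)^TQ(x-\bar x)}{1+M\ell(y)}+\frac{\|y-\bar y\|^2}{M},\qquad
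F_2=F-I(y)+M\sum_iy_i(y_i-1).
\]
For large $M$, both functions have positive definite Hessians on $\Omega$, and
\[
F_2<F_1=F\ \text{ on }V_{\bar y},\qquad F_1<F_2=F\ \text{ on }\F\setminus V_{\bar y}.
\]

Let $\varrho$ be a smooth convex function equal to $|\cdot|$ outside a sufficiently short interval around zero. Put $F_3=\frac12(F_1+F_2+\varrho(F_1-F_2))$. Since $|\varrho'|\le1$, the Hessian of $F_3$ is positive definite on $\Omega$. Moreover, $F_3=F_1$ near $\F\cap V_{\bar y}$ and $F_3=F_2$ near $\F\setminus V_{\bar y}$. In particular, $\nabla F_3(\bar z)=0$.

List the polynomials $y_i(y_i-1)$ and $x_i(y_i-1)$ as $q_1,\ldots,q_{2n}$. Near a point $(x',y')\in\F$, the function $F_3-F$ vanishes on $V_{y'}$. Each equation defining $V_{y'}$ is, locally, a nonvanishing multiple of some $q_j$. By Taylor's formula, $F_3-F$ is then locally a combination of the $q_j$ with smooth coefficients. The same holds near a point of $\Omega\setminus\F$, because some $q_j$ is nonzero there. A partition of unity gives $F_3=F+\sum_j\sigma_jq_j$ near $\Omega$, with $\sigma_j$ smooth on $\Re^{2n}$.

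Approximate each $\sigma_j$, together with its first two derivatives, uniformly on $\Omega$ by a polynomial $\tilde\sigma_j$ with $\tilde\sigma_j(\bar z)=\sigma_j(\bar z)$. If the approximation is close enough, $\tilde p=F+\sum_j\tilde\sigma_jq_j$ is convex on $\Omega$. All $q_j$ vanish at $\bar z$, so $\tilde p(\bar z)=0$ and $\nabla\tilde p(\bar z)=\nabla F_3(\bar z)=0$. Hence $\tilde p\ge0$ on $\Omega$, and $p=\tilde p+m+\vP$ is as required.
\endproof

When $Q\succ0$, the vector $\bar x$ and the function $m$ are determined by $\bar y$, independently of $h$. The equation $\Delta=0$ then fixes the value of $h^T(y-\bar y)$ for one of finitely many pairs $y\ne\bar y$. This proves the following.

\begin{cor}
Let $A=0$ and $Q\succ0$. For all $h$ outside finitely many hyperplanes, either $\beta_k=\vP$ for all large $k$, or $\vP-\beta_k=\Theta(k^{-2})$.
\end{cor}

The first alternative holds, for instance, when $\bar y$ is unique and $a_i<\bar x_i<b_i$ for $i\in S$, since then $m=0$. The second already occurs for $n=2$.

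\begin{exam}\label{ex2}{\rm
Let $n=2$ and $[a_i,b_i]=[0,1]$, with no side constraints, and let
\[
f=(x_1+x_2)^2-2x_2+y_2 .
\]
On $X$ we have $f=x_1^2+2x_1x_2+(x_2-y_2)^2$, so $\vP=0$ and $W=3$. The optimal solution $\bar x=(0,1)$, $\bar y=(1,1)$ gives $m=2x_1$. The point $x=y=(1,0)$ shows that $\Delta\ge1$. By Corollary \ref{sing} and Theorems \ref{upper} and \ref{dich},
\[
\alpha_k=-\frac14,\qquad-\frac{C}{k^2}\le\beta_k\le-\frac1{16k^2}\qquad\text{for all }k\ge2 .
\]
Adding $\frac14(x_1^2-y_1-y_2)$ to $f$ makes $Q$ positive definite and $\bar z$ the unique optimum, with $\Delta\ge1/2$. By continuity, the rate $k^{-2}$ holds on an open set of data $(Q,c,h)$.}
\end{exam}

\subsection{The worst-case rate}

Let $\mathcal I_n$ be the class of instances with $W>0$ and $a_i\le0\le b_i$ whose only side constraint is $\sum_iy_i\le K$, for an integer $1\le K\le n$.

\begin{thm}\label{worst}
There is an absolute constant $C$ such that, for all $n\ge2$ and $k\ge2$,
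\[
\frac1{48k^2}\le\sup_{\mathcal I_n}\frac{\vP-\beta_k}{W}\le\frac{C}{k^2}.
\]
\end{thm}

\proof
For the lower bound, take Example \ref{ex2} with $K=n$, and add pairs $(x_i,y_i)$ that do not appear in $f$. We still have $W=3$ and $\Delta\ge1$.

For the upper bound, let $M_i=\max\{|a_i|,|b_i|\}$ and $\lambda_i=2Q_{ii}M_i^2$. We first show that $(\vP,\lambda)$ is valid. A point of $\Omega$ has $x_i=t_iy_i$ with $t_i\in[a_i,b_i]$. Fix $t$ and regard $f+s_\lambda$ as a function of $y$. It is concave along each $e_i$. It is also concave along each $e_i-e_j$, because
\[
Q_{ii}t_i^2-2Q_{ij}t_it_j+Q_{jj}t_j^2\le2Q_{ii}t_i^2+2Q_{jj}t_j^2\le\lambda_i+\lambda_j .
\]
While two coordinates of $y$ are fractional, we can move along $\pm(e_i-e_j)$ until one becomes integral, without increasing $f+s_\lambda$. A last fractional coordinate can be rounded in either direction, since $K$ is an integer. We end at a point of $\F$, which proves validity.

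It remains to bound $R$. The polytope $\{y\in[0,1]^n\mid e^Ty\le K\}$ is integral, so $\Omega$ is the convex hull of $\F$. Hence $f-\vP\le W$ on $\Omega$. Next, take a feasible binary $y$. For each $i$ with $y_i=1$, let $x_i$ equal either $0$ or an endpoint of modulus $M_i$, independently and with equal probability. All these points and their mean are feasible, so
\[
\tfrac14\sum_iQ_{ii}M_i^2y_i={\rm E}f(x,y)-f({\rm E}x,y)\le W .
\]
Therefore $s_\lambda\le\lambda^Ty\le8W$ on $\Omega$, and Theorem \ref{upper}(a) applies with $R=17W$.
\endproof

The vector $\lambda$ in this proof is explicit, and $(\gamma,\lambda)$ is valid for every $\gamma\le\vP$. So formula (\ref{ref}) carries any known lower bound $\gamma$, such as those of \cite{ag,wagk,choi}, into the original variables and constraints, with a loss of $O(R/k^2)$. The best bound itself is hard to find.

\begin{cor}\label{hard}
There is an absolute constant $k_0$ such that, for each fixed $k\ge k_0$, it is NP-hard to approximate $\beta_k$ within one percent.
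\end{cor}

\proof
Given a multigraph with edge set $\mathcal E$, take $[a_i,b_i]=[0,1]$, $K=n$ and
\[
f=\sum_{ij\in\mathcal E}\big[(x_i+x_j)^2-3(x_i+x_j)+y_i+y_j\big].
\]
On $X$ this equals
\[
\sum_i\deg(i)(x_i-y_i)^2-\sum_{ij\in\mathcal E}(x_i+x_j-2x_ix_j).
\]
The second sum is the multilinear extension of the cut function. Thus $-\vP$ is the maximum cut value, and $W\le3|\mathcal E|\le6|\vP|$. By Theorem \ref{worst}, $-\beta_k$ is within a factor $1+C/k^2$ of the maximum cut value. Approximating that value within any factor below $17/16$ is NP-hard \cite{has}.
\endproof

\section{Higher-degree QCR}

We now allow higher degree in the QCR method. For binary programs, the construction of \S4 can be made convex on the whole space at the cost of a logarithm in the degree. We use variables $z\in\{-1,1\}^n$. For a quadratic $\varphi$, let $\varphi_*$ be its minimum on $\{-1,1\}^n$, and let $W_\varphi$ be its maximum there minus $\varphi_*$.

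\begin{thm}\label{bin}
Let $k\ge2$.
\begin{description}
\item[(a)] For every $n$ and every quadratic $\varphi$, there is a polynomial $p$ of degree at most $k$, convex on $\Re^n$ and equal to $\varphi$ on $\{-1,1\}^n$, such that
\[
\min_{[-1,1]^n}p\ge\varphi_*-C\,W_\varphi\,\frac{\log^2k}{k^2}.
\]
\item[(b)] Let $n=4k^2+1$ and $\varphi=(e^Tz)^2-1$. If $p$ has degree at most $k$, is convex on $[-1,1]^n$ and equals $\varphi$ on $\{-1,1\}^n$, then $\min_{[-1,1]^n}p\le\varphi_*-W_\varphi/(36k^4)$.
\end{description}
\end{thm}

\proof
(a) We may assume that $\varphi$ is multilinear, $\varphi_*=0$ and $W_\varphi=1$. Write $\varphi=\varphi(0)+\hat z^TU\hat z$, where $\hat z=(1,z)$ and $U$ is symmetric with zero diagonal. By multilinearity and evenness, the quadratic form of $U$ is bounded by $1$ on $[-1,1]^{n+1}$. By polarization, its bilinear form is bounded by $2$ on sign vectors.

Grothendieck's inequality \cite{an} states that replacing signs by unit vectors multiplies this bound by less than $2$. So $|\langle U,Y\rangle|\le4$ for all $Y\succeq0$ with unit diagonal. Semidefinite duality gives nonnegative diagonal matrices $D_\pm\succeq\pm U$ of trace at most $4$. Adding them, we find a probability vector $\pi\in\Re^n$ with
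\[
\pm U\preceq8\,{\rm diag}(1,\pi).
\]
Write $\|v\|_\pi^2=\sum_i\pi_iv_i^2$. Put $s=8(1-\|z\|_\pi^2)$ and $g=\varphi-s$. Then $s$ is concave and $g$ is convex. On the cube, $0\le g+s\le1$ and $0\le s\le8$. For bounded $k$ we may take $p=g$.

\smallskip
{\it Convexity near the cube.} Let $L\ge4$, $\epsilon=11/L^2$ and $p_0=\epsilon\Phi_L(g/\epsilon,s/\epsilon)$. Let $D\le CL$ be the degree of $\Phi_L$. For $z\in\Re^n$, put $\delta_i=\max\{|z_i|-1,0\}$ and $\delta^2=\sum_i\pi_i\delta_i^2$. Clipping $z$ to the cube changes each of $\varphi$ and $s$ by at most $8\delta(3+\delta)$. If $\delta\le1/(3L^2)$, this change is at most $\epsilon\le1$. Then $(g,s)/\epsilon\in\T_L$, and $\nabla^2p_0(z)\succeq0$ as in (\ref{chain}).

\smallskip
{\it Growth away from the cube.} Now let $\delta\ge1/(3L^2)$. Write $1+\delta=\cosh\vartheta$, so that $\vartheta\ge1/(2L)$. The barycentric coordinates of $(g,s)/\epsilon$ in the triangle $\T_L$ are at least $-r$, where $r=\frac{16}{11}\delta(3+\delta)$. Shrinking this point toward the centroid by the factor $1+3r$ brings it into $\T_L$. Apply Chebyshev's inequality along this line, together with Theorem \ref{univ}(c). The first and second derivatives of $\Phi_L$ at the point are then bounded by $CT_D(1+6r)$. Since
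\[
1+6r\le1+27\delta+9\delta^2\le T_6(1+\delta),
\]
this bound is at most $C\exp(6D\vartheta)$. The derivatives of $g$ and $s$ along $v$ are bounded by $C(1+\delta)\|v\|_\pi$, and their second derivatives by $C\|v\|_\pi^2$. The chain rule gives
\begin{align}
|v^T\nabla^2p_0(z)\,v|\le CL^2\exp\big((6D+2)\vartheta\big)\,\|v\|_\pi^2.\label{grow}
\end{align}

\smallskip
{\it A convex correction.} For an even integer $q\ge2$, let
\[
N(z)=\sum_i\pi_i\big(z_i^2+q^{-4}(1+T_q(z_i))\big).
\]
Markov's inequality gives $|T_q''|\le q^4$ on $[-1,1]$, and $T_q''\ge0$ elsewhere. Since $N\ge0$, we get $v^T\nabla^2(N^2)v\ge2N\|v\|_\pi^2$ everywhere. At sign vectors, $N$ equals the constant $N_1=1+2q^{-4}\le2$.

The coordinates with $\delta_i\ge\delta/2$ contribute at least $\frac34\delta^2$ to $\sum_i\pi_i\delta_i^2$. For each of them, $1+\delta_i\ge\cosh(\vartheta/2)$, and hence
\[
1+T_q(z_i)=2T_{q/2}(1+\delta_i)^2\ge2\delta_i^2\,T_{q/2-1}(1+\delta_i)^2\ge\tfrac12\delta_i^2\exp\big((q/2-1)\vartheta\big).
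\]
So $N\ge\frac1{24}(qL)^{-4}\exp((q/2-1)\vartheta)$ whenever $\delta\ge1/(3L^2)$. By (\ref{grow}), the polynomial
\[
p=p_0+\epsilon(N^2-N_1^2)
\]
is convex on $\Re^n$ provided that
\[
\exp\Big(\frac{q/2-6D-3}{2L}\Big)\ge Cq^4L^8 .
\]
This holds for some even $q\le CL\log L$. Then $p$ has degree at most $CL\log L$ and equals $\varphi$ at sign vectors. On the cube, $p\ge-11\epsilon$. Taking $L$ to be a small multiple of $k/\log k$ proves (a).

\smallskip
(b) This instance is the one used by Laurent \cite{lau} for the Lasserre hierarchy. Here $\varphi_*=0$ and $W_\varphi=n^2-1\le18k^4$. Let $-\epsilon$ be the minimum of $p$ on the cube. Average $p$ over the points with $i$ entries $1$, $j$ entries $-1$ and all other entries $0$. The average is a polynomial $P(i,j)$ of degree at most $k$. It equals $(i-j)^2-1$ at $n+1$ points of the line $i+j=n$, and hence on the whole line. In particular, $P(n/2,n/2)=-1$.

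A point with $i=j$ is the midpoint of two sign vectors with sums $1$ and $-1$. By convexity, $P(i,i)\in[-\epsilon,0]$ for $i=0,\ldots,(n-1)/2$. Let $M\ge1$ be the maximum of $|P(t,t)|$ on $[0,n/2]$. By Markov's inequality, the derivative of $P(t,t)$ is bounded by $4k^2M/n\le M$. Every $t$ is within $1/2$ of one of the integers above, so $M\le\epsilon+M/2$. Thus $\epsilon\ge1/2$.
\endproof

Part (a) supplies the converse of Theorem \ref{ld}.

\begin{thm}\label{limit}
For every instance of $({\rm P})$, $\lim_{k\to\infty}\alpha_k=v({\rm LD})$.
\end{thm}

\proof
Take $u$ and $\omega\ge0$ for which the inner infimum in the definition of $v({\rm LD})$ has a finite value $\gamma$. The coefficient $w(y)$ of $x$ in $\mathcal L_{u,\omega}$ is affine in $y$. It lies in the range of $Q$ for all binary $y$, and hence for all $y$. With $Q^+$ the pseudoinverse of $Q$, completing the square gives
\[
\mathcal L_{u,\omega}=\big(x+\tfrac12Q^+w(y)\big)^TQ\big(x+\tfrac12Q^+w(y)\big)+\varphi(y).
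\]
Here $\varphi$ is a quadratic whose minimum on $\{0,1\}^n$ is $\gamma$.

Apply Theorem \ref{bin}(a) to $\varphi$ in the variables $z=2y-e$, and call the result $\varphi_k(y)$. Then
\[
p=f+\sum_iu_ix_i(y_i-1)+\varphi_k(y)-\varphi(y)
\]
is a reformulation of degree at most $k$. The function $p+\omega^T\mathcal A$ is the sum of the square above and $\varphi_k$. So $p$ is convex on $\Re^{2n}$, and $p\ge\varphi_k$ on $\Omega$. It follows that
\[
\alpha_k\ge\gamma-C\,W_\varphi\,\frac{\log^2k}{k^2}.
\]
Let $k\to\infty$, take the supremum over $(u,\omega)$, and apply Theorem \ref{ld}.
\endproof

\section{Concluding remarks}

The perspective bound limits lift-and-convexification only in degree two. In higher degree, the domain on which convexity is imposed determines what can be achieved. Convexity on the whole space leads to the bound $v({\rm LD})$. Convexity on the relaxed feasible region leads to the optimal value at the rate $k^{-2}$, which is sharp and, on the classes $\mathcal I_n$, independent of the dimension.

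These results concern the bound at the root node. We have not optimized the constant in Theorem \ref{univ}, and we make no claim about running times. By Corollary \ref{hard}, a practical method must search a restricted family of reformulations. One option is to require sos-convexity \cite{hn} in (\ref{glob}), which gives a semidefinite program of polynomial size for each fixed $k$. The quartic in Example \ref{ex1} is sos-convex, so this program can already exceed the best perspective bound at $k=4$.

Two questions remain open. We do not know the least degree at which $\beta_k$ is NP-hard to compute. For unconstrained binary programs, Theorem \ref{bin} places the worst-case relative gap between the orders $k^{-4}$ and $k^{-2}\log^2k$, and we have not determined it further.

\end{document}
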